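\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[mathscr]{eucal}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rd}{{\mathbb{R}^{d}}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Uadm}{\mathfrak{U}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\Sob}{\mathscr{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Lyap}{\mathcal{V}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
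\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\trace}{Tr}

\begin{document}

\title[A short proof of near optimality of smooth policies]
{A Short Proof of Near Optimality of Smooth Policies in Nondegenerate
Controlled Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Pradhan and Y\"uksel on near optimality
of smooth policies for the finite horizon, discounted, ergodic and exit time
criteria. The model is a nondegenerate diffusion in $\Rd$ controlled through its
drift, with locally Lipschitz data, an affine growth condition, a compact convex
action set and a bounded running cost. The terminal cost has at most polynomial
growth, the exit cost is continuous, and the ergodic problem is near-monotone or
Lyapunov stable. We add a small explicit corrector to the solution of the
Hamilton--Jacobi--Bellman equation, after which a smooth policy satisfies the
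Bellman inequality up to $\epsilon$ pointwise. It\^o's formula then handles all
four criteria. No topology on policies and no continuity theorem for costs is
needed. The policies are also globally Lipschitz, except in the near-monotone
ergodic case, where an example shows that this cannot be required.
\end{abstract}

\keywords{controlled diffusions, near optimality, smooth policy, Lipschitz
policy, Hamilton--Jacobi--Bellman equation, corrector}
\subjclass[2020]{Primary 93E20, 60J60; Secondary 35Q93}

\maketitle

\section{Introduction and Earlier Approaches to Smooth Policies}

An optimal feedback for a controlled diffusion is usually discontinuous. Many
arguments need a regular one, for instance when a policy is to be transferred to
a system whose noise is only approximately Brownian \cite{KR87,LRT99}. Pradhan
and Y\"uksel \cite[Theorem~4.2]{PY} state that, under four standard criteria,
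arbitrarily little is lost by restricting attention to ``smooth/Lipschitz
continuous'' policies. The purpose of this paper is to prove their theorem in a
simpler way. The closest earlier work falls into three groups.

\begin{itemize}
\item \textbf{Continuity and denseness.} The proof in \cite{PY} takes an optimal
measurable selector from the Hamilton--Jacobi--Bellman (HJB) equation and
approximates it in the Borkar topology \cite{Bor89}, using the theorems of Lusin
and Tietze and a mollification. The main burden is to show that the costs
converge. This is imported from five continuity theorems of \cite{PY24}, which
rest on Poisson equations with measurable coefficients, Sobolev compactness and,
in the ergodic case, invariant measures. Pradhan and Rathia \cite{PR26} follow
the same plan for regime-switching diffusions.

\item \textbf{Approximate minimizers and verification.} It is classical to build
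$\epsilon$-optimal Markov policies from almost minimizing actions in the Bellman
equation; see Krylov \cite[Section~1.4 and Chapter~5]{Kry80}. Regularizing such
a policy leaves an error which is small in $L^p$, and its effect on the cost is
controlled by Krylov's estimates. Related results give continuous near optimal
feedbacks on a finite horizon \cite[Section~6]{BF16}, and H\"older continuous
relaxed feedbacks for regularized exit time problems with finitely many actions
\cite{RZ20}.

\item \textbf{Patchy feedbacks.} In deterministic control, Ancona and Bressan
\cite{AB07} and Bressan and Priuli \cite{BP08} obtain near optimal discontinuous
feedbacks by assigning constant actions to an ordered family of overlapping
patches.
\end{itemize}

\subsection*{Contributions and main results}
We keep the verification step of the second approach and the ordered patches of
the third. What we add is a way to make the smoothing error small
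\emph{pointwise}. Along the boundaries of the patches we perturb the value
function by a low but sharply concave ridge. Since the noise is nondegenerate,
\emph{every} action satisfies the Bellman inequality near the ridge, so the
policy can pass smoothly from one action to the next there. The ridge is made
from the usual smoothing of $-\abs{s}$, familiar from proofs of Tanaka's
formula. In the setting of Section~\ref{S2} we obtain the following.

\begin{itemize}
\item One selection theorem (Theorem~\ref{Tsel}), proved with the product rule
and cutoff functions, replaces both the denseness theorems of \cite{PY} and the
continuity theorems of \cite{PY24}.

\item Near optimality of smooth policies follows for all four criteria
(Theorem~\ref{Tmain}). The only input from control theory is the textbook
solvability of the HJB equations, which is also the starting point of
\cite{PY}. From there on we use no measurable selection, no compactness in
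function spaces, no invariant measures, and neither Krylov's estimates nor the
It\^o--Krylov formula. On a finite horizon we also dispense with the boundedness
of the coefficients and the Sobolev regularity of the terminal cost, which are
added in the proof in \cite{PY}.

\item The policies are globally Lipschitz as well as smooth, with one exception.
For the near-monotone ergodic problem they are smooth, hence locally Lipschitz.
Example~\ref{Ex} shows that the globally Lipschitz reading of
\cite[Theorem~4.2(iii)]{PY} is false in this case.
\end{itemize}

Section~\ref{S2} sets out the model. Section~\ref{S3} contains the construction,
and Section~\ref{S4} applies it to the four criteria.

\subsection*{Notation}
\begin{itemize}
\item $\sB_R$ is the open ball in $\Rd$ with center $0$ and radius $R$. We put
$\tau(D)=\inf\{t\ge0\colon X_t\notin D\}$ and $\tau_R=\tau(\sB_R)$.
\item \emph{Smooth} means $\cC^\infty$, and $\cC_c^\infty$ indicates compact
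support. Functions in $\cC^{1,2}$ have one continuous derivative in $t$ and two
in $x$. The symbols $\nabla$ and $\nabla^2$ refer to $x$ only.
\item For a policy $v$ and a function $f(x,\zeta)$, we write $f_v$ for the
result of substituting $v$ for $\zeta$.
\end{itemize}

\section{Description of the problem}\label{S2}

We use the model of \cite{PY}. The action set $\Act\subset\RR^m$ is compact and
convex, $W$ is a $d$-dimensional Wiener process, and the state solves
\begin{equation}\label{Esde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t,\qquad X_0=x\in\Rd .
\end{equation}
The class $\Uadm$ of admissible controls consists of the non-anticipative
processes $U$ whose values are probability measures on $\Act$. Functions of the
action are extended to such measures by integration. With
$a=\frac12\sigma\sigma\transp$, the controlled generator is
\[
\sL_\zeta f(x)=\trace\bigl(a(x)\nabla^2f(x)\bigr)+b(x,\zeta)\cdot\nabla f(x),
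\qquad\zeta\in\Act .
\]
The following conditions are in force throughout.
\begin{itemize}
\item[(A1)] The drift $b$ is continuous, and $b$ and $\sigma$ are locally
Lipschitz in $x$, uniformly in $\zeta$.
\item[(A2)] There is a constant $C_0$ with
$\langle b(x,\zeta),x\rangle^++\norm{\sigma(x)}^2\le C_0(1+\abs{x}^2)$ on
$\Rd\times\Act$.
\item[(A3)] The matrix $a$ is uniformly positive definite on each ball.
\end{itemize}
Then \eqref{Esde} has a unique strong solution for each $U\in\Uadm$
\cite[Theorem~2.2.4]{ABG}. A \emph{smooth policy} is a feedback $U_t=v(t,X_t)$,
or $U_t=v(X_t)$ in the \emph{stationary} case, where $v$ is a smooth map with
values in $\Act$. In particular it is deterministic. Its closed-loop equation
has locally Lipschitz coefficients and satisfies (A2), so it defines an
admissible control.

By (A2), $\sL_\zeta(1+\abs{x}^2)^n\le C_n(1+\abs{x}^2)^n$ for each $n\ge1$.
It\^o's formula and Gronwall's inequality therefore give, for fixed $x$ and $t$,
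\begin{equation}\label{Emom}
\sup_{U\in\Uadm}\Exp_x^U\abs{X_t}^{2n}<\infty,
\qquad
\lim_{R\to\infty}\,\sup_{U\in\Uadm}\Prob_x^U(\tau_R\le t)=0 .
\end{equation}

\subsection{Cost Criteria}
The running cost $c\colon\Rd\times\Act\to\RR_+$ is bounded and continuous, and
it is locally Lipschitz in $x$, uniformly in $\zeta$.

\subsubsection{Finite Horizon Cost}
For $T>0$ and a Borel function $c_T\colon\Rd\to\RR_+$ of at most polynomial
growth, let
\[
\cJ_T(x,U)=\Exp_x^U\Bigl[\int_0^Tc(X_s,U_s)\,\D s+c_T(X_T)\Bigr],
\qquad \cJ_T^*(x)=\inf_{U\in\Uadm}\cJ_T(x,U).
\]
This includes the terminal costs treated in \cite{PY}, where the proof takes
$c_T$ bounded and in a weighted Sobolev space.

\subsubsection{Discounted Cost}
For $\alpha>0$, let
\[
\cJ_\alpha^U(x,c)=\Exp_x^U\int_0^\infty e^{-\alpha s}c(X_s,U_s)\,\D s,
\qquad V_\alpha(x)=\inf_{U\in\Uadm}\cJ_\alpha^U(x,c).
\]

\subsubsection{Ergodic Cost}
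Let
\[
\sE_x(c,U)=\limsup_{t\to\infty}\frac1t\,\Exp_x^U\int_0^tc(X_s,U_s)\,\D s,
\qquad \sE^*(c)=\inf_{x\in\Rd}\inf_{U\in\Uadm}\sE_x(c,U).
\]
For this criterion one of two further conditions is imposed.
\begin{itemize}
\item[(A4)] \emph{Near-monotonicity:}
$\liminf_{\abs{x}\to\infty}\min_\zeta c(x,\zeta)>\sE^*(c)$.
\item[(A5)] \emph{Lyapunov stability:}
$\sL_\zeta\Lyap(x)\le\widehat C_0-h(x,\zeta)$ on $\Rd\times\Act$. Here
$\widehat C_0>0$, the functions $1<\Lyap\in\cC^2(\Rd)$ and
$0<h\in\cC(\Rd\times\Act)$ have compact sublevel sets, and $h$ is locally
Lipschitz in $x$, uniformly in $\zeta$.
\end{itemize}

\subsubsection{Cost up to an Exit Time}
Let $O$ be a smooth bounded domain, and let
$\delta\colon\bar O\times\Act\to\RR_+$ and $c_e\colon\bar O\to\RR_+$ be
continuous. With $\Lambda_s=\exp\bigl(-\int_0^s\delta(X_r,U_r)\,\D r\bigr)$, let
\[
\hat\cJ_e^U(x)=\Exp_x^U\Bigl[\int_0^{\tau(O)}\Lambda_s\,c(X_s,U_s)\,\D s
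+\Lambda_{\tau(O)}\,c_e(X_{\tau(O)})\Bigr],
\qquad \hat\cJ_e^*(x)=\inf_{U\in\Uadm}\hat\cJ_e^U(x).
\]
In \cite{PY}, $c_e$ belongs to the Sobolev space $\Sob^{2,p}(O)$, with $p$ left
unspecified. Such functions are continuous on $\bar O$ when $p>d/2$, and so in
the range $p\ge d$ of the It\^o--Krylov formula used there.

\subsection{Problem Studied}
For each criterion we seek a smooth policy whose cost exceeds the optimal value
by at most $\epsilon$. All our bounds on costs come from one standard
inequality. Let $v$ be a smooth policy, $D\subset\Rd$ an open set,
$\delta\ge0$ a continuous discount rate with factor $\Lambda$ as above, and
$\kappa\ge0$ a constant. Suppose that $\Phi\in\cC^{1,2}([0,t]\times\bar D)$ is
nonnegative and that
\begin{equation}\label{Esuper}
\partial_t\Phi+\sL_v\Phi-\delta_v\Phi+c_v\le\kappa
\qquad\text{on }[0,t]\times D .
\end{equation}
For $x\in D$ and $\tau=t\wedge\tau(D)$, It\^o's formula, localization and
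Fatou's lemma give
\begin{equation}\label{Ever}
\Exp_x^v\Bigl[\int_0^\tau\Lambda_s\,c(X_s,U_s)\,\D s
+\Lambda_\tau\Phi(\tau,X_\tau)\Bigr]
\le\Phi(0,x)+\kappa\,\Exp_x^v\int_0^\tau\Lambda_s\,\D s .
\end{equation}
The task is thus to satisfy \eqref{Esuper} with a smooth $v$ and with $\Phi$
close to the value function.

\section{Construction of Smooth Policies}\label{S3}

We treat two cases together. Either $E=\Rd$, $z=x$ and $\sA_\zeta=\sL_\zeta$, or
$E=\RR\times\Rd$, $z=(t,x)$ and $\sA_\zeta=\partial_t+\sL_\zeta$. We first build
a single ridge.

\begin{lemma}\label{Lridge}
Let $\ell$ be an affine function on $E$ with $q:=\nabla\ell\ne0$, let $S$ be a
compact subset of $\{\ell=0\}$, and let $\gamma,M>0$. There is
$\psi\in\cC_c^\infty(E)$, supported within distance $1$ of $S$, such that for
all $\zeta\in\Act$,
\[
\abs{\psi}\le\gamma\quad\text{and}\quad\sA_\zeta\psi\le\gamma\quad\text{on }E,
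\qquad\qquad\sA_\zeta\psi\le-M\quad\text{on }S .
\]
\end{lemma}

\begin{proof}
Fix a smooth $\chi\ge0$ which equals $1$ on $S$ and is supported within distance
$1$ of $S$. For $0<\eta\le1$, the function $f(s)=-\eta\sqrt{s^2+\eta^4}$
satisfies
\[
\abs{f(s)}\le\eta(1+\abs{s}),\qquad\abs{f'}\le\eta,\qquad f''\le0,\qquad
f''(0)=-1/\eta .
\]
Put $\psi=\chi f(\ell)$. By the product rule,
\[
\sA_\zeta\psi=\chi f''(\ell)\,q\transp aq
+f'(\ell)\bigl(\chi\,\sA_\zeta\ell+2q\transp a\nabla\chi\bigr)
+f(\ell)\,\sA_\zeta\chi .
\]
Since $a$ and $b$ are bounded on the support of $\chi$, the last two terms and
$\psi$ itself are $O(\eta)$, uniformly on $E\times\Act$. The first term is
nonpositive. On $S$ it equals $-q\transp aq/\eta$, which by (A3) tends to
$-\infty$ uniformly as $\eta\to0$. So any small $\eta$ will do.
\end{proof}

\begin{theorem}\label{Tsel}
Let $K\subset E$ be closed, and let $H\colon K\times\Act\to\RR$ be continuous
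with $\min_\zeta H(z,\zeta)\le0$ for all $z\in K$. For every $\epsilon>0$ there
are smooth maps $v\colon E\to\Act$ and $\psi\colon E\to[0,\epsilon]$ such that
\begin{equation}\label{Esel}
\sA_{v(z)}\psi(z)+H(z,v(z))\le\epsilon\qquad\text{for all }z\in K .
\end{equation}
If $K$ is compact, $v$ can be taken constant outside a compact set.
\end{theorem}

\begin{proof}
\emph{Patches.} By a box we mean an open cube of side at most $1$ in the
coordinates $x_1,\dots,x_d$ and, if time is present, $t+x_1$. With these
coordinates, Lemma~\ref{Lridge} applies to every closed face of a box. By
continuity, each point of $K$ lies in a box $Q$ such that
$H(\cdot,\zeta)\le\epsilon/2$ on $Q\cap K$ for some action $\zeta$. For each
$n\ge0$, cover the compact set $K\cap\{n\le\abs{z}\le n+1\}$ by finitely many
such boxes that meet it. This gives a locally finite cover $Q_1,Q_2,\dots$ of
$K$, finite if $K$ is compact, and actions $\zeta_k$ with
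\begin{equation}\label{Epatch}
H(\cdot,\zeta_k)\le\epsilon/2\qquad\text{on }Q_k\cap K .
\end{equation}

\emph{The corrector.} List the closed faces of these boxes as $S_1,S_2,\dots$.
Let $\psi_j$ be given by Lemma~\ref{Lridge} for $S_j$, with
$\gamma=2^{-j-1}\epsilon$ and with $M$ an upper bound for $H$ on
$(S_j\cap K)\times\Act$. The sum $\psi=\epsilon/2+\sum_j\psi_j$ is locally
finite. Hence $\psi$ is smooth, $0\le\psi\le\epsilon$, and for all
$\zeta\in\Act$,
\begin{equation}\label{Ecorr}
\sA_\zeta\psi\le\epsilon/2\quad\text{on }E,
\qquad
\sA_\zeta\psi+H(\cdot,\zeta)\le\sum_{i\ne j}\sA_\zeta\psi_i\le\epsilon/2
\quad\text{on }S_j\cap K .
\end{equation}

\emph{The policy.} The choice of action matters only on the closed set
\[
N=\Bigl\{z\in K\colon\max_{\zeta\in\Act}
\bigl[\sA_\zeta\psi(z)+H(z,\zeta)\bigr]\ge\epsilon\Bigr\}.
\]
By \eqref{Ecorr}, $N$ meets none of the boundaries $\partial Q_k$. It is
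therefore covered by the disjoint open sets
$P_k=Q_k\setminus\bigcup_{i<k}\bar Q_i$, and each
$N\cap P_k=(N\cap\bar Q_k)\setminus\bigcup_{i<k}Q_i$ is compact. Choose
$\theta_k\in\cC_c^\infty(P_k)$ with $0\le\theta_k\le1$ and $\theta_k=1$ on
$N\cap P_k$. Fix $\zeta_0\in\Act$ and set
\[
v=\zeta_0+\sum_k\theta_k\,(\zeta_k-\zeta_0).
\]
This map is smooth, and it takes values in $\Act$ by convexity. If $K$ is
compact, it equals $\zeta_0$ outside a compact set. On $N\cap P_k$ we have
$v=\zeta_k$, so \eqref{Esel} follows from \eqref{Epatch} and the first
inequality in \eqref{Ecorr}. On $K\setminus N$, \eqref{Esel} holds whatever the
value of $v$.
\end{proof}

\section{Near Optimality of Smooth Policies}\label{S4}

We recall the standard results on the HJB equations. They concern value
functions only, and assert nothing about the regularity of policies.

\begin{theorem}[Known results]\label{Thjb}
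Assume \textup{(A1)--(A3)}, and let the costs be as in Section~\ref{S2}.
\begin{itemize}
\item[(i)] Suppose that $b,\sigma,c$ are bounded and globally Lipschitz in $x$,
uniformly in $\zeta$, that $a$ is uniformly positive definite, and that
$c_T\in\cC_c^\infty(\Rd)$. There is a nonnegative
$V\in\cC^{1,2}([0,T]\times\Rd)$ with
\[
\min_\zeta\,[\partial_tV+\sL_\zeta V+c]=0,\qquad V(T,\cdot)=c_T,\qquad
V(0,\cdot)=\cJ_T^* .
\]
\item[(ii)] We have $V_\alpha\in\cC^2(\Rd)$ and
$\min_\zeta\,[\sL_\zeta V_\alpha-\alpha V_\alpha+c]=0$.
\item[(iii)] Under \textup{(A4)} or \textup{(A5)}, there is $V\in\cC^2(\Rd)$
with $\min_\zeta\,[\sL_\zeta V+c-\sE^*(c)]=0$. Under \textup{(A4)} one can take
$V\ge0$. Under \textup{(A5)} one can take $V$ with $V(x)/\Lyap(x)\to0$ as
$\abs{x}\to\infty$.
\item[(iv)] If $\delta$ and $c_e$ are smooth, then $V=\hat\cJ_e^*$ belongs to
$\cC^2(\bar O)$, equals $c_e$ on $\partial O$, and satisfies
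$\min_\zeta\,[\sL_\zeta V-\delta V+c]=0$ on $\bar O$.
\end{itemize}
\end{theorem}

The sources are those used in the proof of \cite[Theorem~4.2]{PY}. Part (ii) is
\cite[Theorem~3.5.6]{ABG}. For (iii), see \cite[Theorem~3.6.10]{ABG} under (A4),
and \cite[Lemma~3.7.8 and Theorems~3.7.11--3.7.12]{ABG} under (A5). For (i) see
\cite[Theorem~3.3, p.~235]{BL84}, and for (iv) see \cite[p.~229]{Bor05} and the
proof of \cite[Theorem~3.5.3]{ABG}. In (i) and (iv) these references give
solutions in Sobolev spaces with arbitrarily large exponent. Thus $\nabla V$,
and with it the minimum of the lower order terms, is locally H\"older continuous
up to the boundary. Linear Schauder theory then gives the stated classical
regularity; see \cite[Chapter~IV]{LSU} and \cite[Theorem~9.19]{GT}.

We can now prove the near optimality theorem.

\begin{theorem}\label{Tmain}
Assume \textup{(A1)--(A3)}, let the costs be as in Section~\ref{S2}, and let
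$\epsilon>0$.
\begin{itemize}
\item[(i)] \emph{Finite horizon cost:} for each $x\in\Rd$, some smooth policy
$v$ satisfies
\[\cJ_T(x,v)\le\cJ_T^*(x)+\epsilon .\]
\item[(ii)] \emph{Discounted cost:} for each $x\in\Rd$, some smooth stationary
policy $v$ satisfies
\[\cJ_\alpha^v(x,c)\le V_\alpha(x)+\epsilon .\]
\item[(iii)] \emph{Ergodic cost:} under \textup{(A4)} or \textup{(A5)}, some
smooth stationary policy $v$ satisfies
\[\sE_x(c,v)\le\sE^*(c)+\epsilon\qquad\text{for all }x\in\Rd .\]
\item[(iv)] \emph{Cost up to an exit time:} some smooth stationary policy $v$
satisfies
\[\hat\cJ_e^v(x)\le\hat\cJ_e^*(x)+\epsilon\qquad\text{for all }x\in\bar O .\]
\end{itemize}
In \textup{(i)}, \textup{(ii)}, \textup{(iv)}, and in \textup{(iii)} under
\textup{(A5)}, the policy can be taken constant outside a compact set, and hence
globally Lipschitz.
\end{theorem}

\begin{proof}
It suffices to obtain, for $\epsilon\le1$, an error of at most a fixed multiple
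of $\epsilon$. In each case we take $(v,\psi)$ from Theorem~\ref{Tsel}, with $H$
the expression in square brackets in the matching part of Theorem~\ref{Thjb} and
with a set $K$ specified below.

\medskip
\emph{Finite horizon cost.} Suppose first that the data are as in
Theorem~\ref{Thjb}(i). Put $M=T\norm{c}_\infty+\norm{c_T}_\infty$, and use
\eqref{Emom} to choose $R>\abs{x}$ with
\begin{equation}\label{ER}
M\sup_{U\in\Uadm}\Prob_x^U(\tau_R\le T)\le\epsilon .
\end{equation}
Take $K=[0,T]\times\bar\sB_R$. Then $\Phi=V+\psi\ge0$ satisfies \eqref{Esuper}
on $K$ with $\delta=0$ and $\kappa=\epsilon$, and $\Phi(T,\cdot)\ge c_T$. By
\eqref{Ever},
\[
\cJ_T(x,v)\le\Phi(0,x)+\epsilon T+M\,\Prob_x^v(\tau_R\le T)
\le\cJ_T^*(x)+(2+T)\epsilon .
\]

General data are reduced to this case by three successive changes. Each alters
the cost at $x$ of every admissible control, and of every smooth policy, by at
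most $\epsilon$.
\begin{enumerate}
\item Replace $c_T$ by $c_T\wedge n$ with $n$ large. The error is at most
$n^{-1}\sup_U\Exp_x^U[c_T(X_T)^2]$, and the supremum is finite by \eqref{Emom}.
\item With $R$ as in \eqref{ER}, compose $b,\sigma,c$ with the nearest point
projection of $\Rd$ onto $\bar\sB_R$. Paths are unchanged up to time $\tau_R$,
and the cost of any path lies in $[0,M]$. The new coefficients are bounded,
globally Lipschitz in $x$ and uniformly nondegenerate.
\item Now $\abs{\sigma^{-1}b}$ is bounded by a constant $\beta$. Let $\mu$ be
the law of $X_T$ when the drift in \eqref{Esde} is removed. Girsanov's theorem
and the Cauchy--Schwarz inequality give
$\Exp_x^U\abs{f(X_T)}\le e^{\beta^2T/2}\norm{f}_{L^2(\mu)}$ for all $U$ and all
Borel $f$. Replace $c_T$ by a nonnegative function in $\cC_c^\infty(\Rd)$ that
is close enough to it in $L^2(\mu)$.
\end{enumerate}

\medskip
\emph{Discounted cost.} By \eqref{Emom}, there is $R>\abs{x}$ such that
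$\alpha^{-1}\norm{c}_\infty\Exp_x^Ue^{-\alpha\tau_R}\le\epsilon$ for all $U$.
This bounds the expected cost incurred after $\tau_R$. Take $K=\bar\sB_R$. Then
$\Phi=V_\alpha+\psi\ge0$ satisfies \eqref{Esuper} on $\sB_R$ with
$\delta=\alpha$ and $\kappa=\epsilon$. Letting $t\to\infty$ in \eqref{Ever}, we
get
\[
\cJ_\alpha^v(x,c)\le\Phi(x)+\epsilon/\alpha+\epsilon
\le V_\alpha(x)+(2+1/\alpha)\epsilon .
\]

\medskip
\emph{Ergodic cost.} Write $\rho=\sE^*(c)\ge0$. If $\Phi\in\cC^2(\Rd)$ is
bounded below and $\sL_v\Phi+c_v\le\kappa$ on $\Rd$, then
$\sE_x(c,v)\le\kappa$ for all $x$. To see this, apply \eqref{Ever} to
$\Phi-\inf\Phi$ and divide by $t$. Under (A4), take $K=\Rd$ and $\Phi=V+\psi$.
Then \eqref{Esel} is the required inequality with $\kappa=\rho+\epsilon$.

Under (A5) we arrange for $K$ to be compact. The function $G=V+\epsilon\Lyap$
tends to $+\infty$ at infinity. Choose $M$ such that $G+1\le M$ on the compact
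set $\Gamma=\{x\colon\epsilon\min_\zeta h(x,\zeta)\le\norm{c}_\infty\}$, and
take $K=\{G\le M+1\}$. By \eqref{Esel} and (A5),
\[
\sL_v(G+\psi)+c_v\le\rho+\epsilon+\epsilon\widehat C_0\qquad\text{on }K .
\]
Let $F$ be a smooth concave function with $F'=1$ on $(-\infty,M]$ and $F'=0$ on
$[M+1,\infty)$. Then $\Phi=F(G+\psi)+\epsilon\Lyap$ is bounded below. The
function $\theta=F'(G+\psi)$ takes values in $[0,1]$, equals $1$ on $\Gamma$,
and vanishes off $K$. Since $F''\le0$, on all of $\Rd$ we have
\begin{align*}
\sL_v\Phi+c_v
&\le\theta\bigl[\sL_v(G+\psi)+c_v\bigr]
+\bigl[(1-\theta)c_v-\epsilon h_v\bigr]+\epsilon\widehat C_0\\
&\le\rho+(1+2\widehat C_0)\epsilon ,
\end{align*}
because the second bracket is nonpositive both on and off $\Gamma$.

\medskip
\emph{Cost up to an exit time.} For large $\lambda$, (A3) shows that
$\sL_\zeta e^{\lambda x_1}$ has a positive lower bound on $\bar O\times\Act$.
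By It\^o's formula, $T_O:=\sup_{x\in O}\sup_U\Exp_x^U\tau(O)$ is finite. Choose
polynomials $\tilde\delta$ and $\tilde c_e$ with
$\delta\le\tilde\delta\le\delta+\epsilon$ on $\bar O\times\Act$ and
$c_e\le\tilde c_e\le c_e+\epsilon$ on $\bar O$. Let $V$ and $H$ come from
Theorem~\ref{Thjb}(iv) for the data $(\tilde\delta,\tilde c_e)$. As the costs
are nonnegative,
\[
0\le V\le\hat\cJ_e^*+\epsilon\le M:=T_O\norm{c}_\infty+\norm{c_e}_\infty+1 .
\]
Take $K=\bar O$ and $\Phi=V+\psi\ge0$. Then $\Phi\ge c_e$ on $\partial O$, and
on $O$,
\[
\sL_v\Phi-\delta_v\Phi+c_v\le\epsilon+(\tilde\delta_v-\delta_v)V
\le(1+M)\epsilon .
\]
Letting $t\to\infty$ in \eqref{Ever}, we obtain for $x\in O$
\[
\hat\cJ_e^v(x)\le\Phi(x)+(1+M)T_O\,\epsilon
\le\hat\cJ_e^*(x)+\bigl(2+(1+M)T_O\bigr)\epsilon .
\]
For $x\in\partial O$ all controls have the same cost.
\end{proof}

The last assertion of Theorem~\ref{Tmain} does not extend to the ergodic problem
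under (A4), as the next example shows. The example plays no part in the proof
above.

\begin{example}\label{Ex}
Let $d=1$, $\Act=[-1,1]$, and
\[
\sigma=\sqrt2,\qquad b(x,\zeta)=\zeta\cos(x^3),\qquad
c(x,\zeta)=1-\frac1{1+x^2}.
\]
Conditions (A1)--(A3) hold. Under a locally Lipschitz stationary policy $v$, the
state has scale density $e^{-B_v}$ and speed density proportional to $e^{B_v}$,
where $B_v(x)=\int_0^xv(y)\cos(y^3)\,\D y$. If $B_v$ is bounded above, the
diffusion is recurrent. The ergodic theorem for one-dimensional diffusions
\cite[Section~6.8]{IM} and bounded convergence then give, for every $x$,
\begin{equation}\label{Eratio}
\sE_x(c,v)=1-\frac{\int_\RR(1+y^2)^{-1}e^{B_v(y)}\,\D y}
{\int_\RR e^{B_v(y)}\,\D y},
\end{equation}
where the quotient is $0$ if its denominator is infinite.

For the smooth policy $v_0(x)=-\tanh(x)\cos(x^3)$ we have
$B_{v_0}(x)=-\abs{x}/2+O(1)$, since $\int_0^\infty(1-\tanh y)\,\D y$ and
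$\int_0^\infty\cos(2y^3)\,\D y$ converge. Hence $\sE^*(c)\le\sE_x(c,v_0)<1$, and
(A4) holds. If instead $v$ is globally Lipschitz, then
\[
\int_1^xv(y)\cos(y^3)\,\D y
=\Bigl[\frac{v(y)\sin(y^3)}{3y^2}\Bigr]_1^x
-\int_1^x\Bigl(\frac{v'(y)}{3y^2}-\frac{2v(y)}{3y^3}\Bigr)\sin(y^3)\,\D y
\]
is bounded for $x\ge1$, and the negative half-line is handled in the same way.
So $B_v$ is bounded, and \eqref{Eratio} gives $\sE_x(c,v)=1$. Thus no globally
Lipschitz stationary policy is $\epsilon$-optimal when $\epsilon<1-\sE^*(c)$.

Multiplying $v_0$ by smooth cutoffs gives globally Lipschitz policies that
converge to $v_0$ pointwise, and so in the Borkar topology. Their costs all
equal $1$. Consequently the continuity of the ergodic cost over all stationary
policies, as stated in \cite[Theorem~4.1(iii)]{PY}, also fails under (A4) alone.
Near optimality of smooth policies, which is deduced from that statement in
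\cite{PY}, remains true by Theorem~\ref{Tmain}.
\end{example}

\section*{Conclusion}
For the nondegenerate model of Section~\ref{S2}, a uniformly small change in the
value function makes room for a smooth policy in the Bellman inequality. The
resulting error bound is pointwise, so it does not matter where the process
spends its time, and one construction serves all four criteria. The policy is
globally Lipschitz whenever the construction can be confined to a compact set.
This is possible in every case considered except the near-monotone ergodic
problem, where globally Lipschitz stationary policies can fail to be near
optimal.

\end{document}
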